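# How Many Wrong Opinions Make a Better One?

Claude

*Autonomous unpublished manuscript*

A group of $n$ voters ranks $m$ alternatives that have an unknown true order. The votes are independent and identically distributed, and each pair of alternatives is ordered correctly with probability above $1/2$. For $m=2$, Condorcet's jury theorem says that three such voters are more accurate than one. We ask what remains of this theorem for rankings, with error measured by the Kendall tau distance and no parametric noise model. Under strong stochastic transitivity it survives: a simple randomized rule with three voters strictly beats the average voter, for every $m$. Without that condition it breaks down. The best factor by which $n$ voters can be guaranteed to amplify a small advantage over guessing is $\Theta(1+\sqrt{n/m})$ rather than $\Theta(\sqrt n)$, and it is $1+o(1)$ whenever $n=o(m)$. Moreover, for fixed $n$ and growing $m$, any rule that is never noticeably worse than the average voter must essentially copy one of the votes, even on Thurstone or Plackett–Luce data.

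## 1 INTRODUCTION

When a question has a correct answer, the main reason to hold a vote is that the group should be more accurate than its members. The *jury theorem* of Condorcet [1785] confirms this for two alternatives. If the voters are independent and each is right with probability $p\in(1/2,1)$, then a majority of three is more reliable than one voter. A majority of $n$ multiplies a small advantage over guessing by about $\sqrt n$.

Many groups need a *ranking*, for example of investments by return or of designs by performance. The jury theorem still applies to each pair of alternatives. But the pairwise majorities may form cycles, and turning them into a ranking introduces new errors. We ask when these errors cancel the benefit of voting.

### 1.1 The Average-Voter Benchmark

One can avoid the question by positing a specific noise model and computing the most likely ranking [Young, 1988]. Guarantees for broad families of noise models are also known, but they describe convergence as the number of voters grows [Caragiannis et al., 2016, Korba et al., 2017].

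Procaccia et al. [2016] assume only that the votes are within average distance $t$ of the truth, and show how to get within distance $2t$. Our starting point is the work of Benade et al. [2017], who are interested in groups of four to ten voters. They reduce the bound to $t$ by averaging over the feasible ground truths, which matches the average voter. They remark that they would like to outperform the average voter, but their lower bounds show that this is essentially impossible in their model.

For independent voters, the closest general guarantee we know follows from Ailon and Mohri [2008]. Running QuickSort on the majority tournament at most doubles, in expectation, the number of misordered pairs. For three voters who are right on each pair with probability $p$, this bound improves on one voter only if $p>(1+\sqrt5)/4\approx0.81$. For any fixed $n$, it says nothing when $p$ is close to $1/2$. Dietrich and List [2026] give a multi-issue jury theorem for the issue-by-issue median, but on pairwise comparisons that median is the majority tournament, which need not be a ranking.

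### 1.2 Our Approach and Results

We keep Condorcet's two assumptions. Votes are drawn independently from an unknown distribution, which we call the *population*. The population is *competent*, meaning that each pair is ordered correctly with probability above $1/2$. Errors within a vote may be correlated in any way.

In Section 3, we prove a jury theorem for rankings under *strong stochastic transitivity*. This condition says that if the true order is $a\succ b\succ c$, then comparing $a$ with $c$ is no harder than comparing either with $b$. We give a three-voter rule that strictly beats the average voter on every such population that ever errs (Theorem 3.2). The rule needs no knowledge of the noise, and two voters do not suffice.

In Section 4, we show that under competence alone the number of voters must grow linearly with the number of alternatives. The optimal guaranteed amplification of a small advantage is $\Theta(1+\sqrt{n/m})$, and it tends to $1$ when $n=o(m)$ (Theorem 4.1). Guaranteeing even a one percent improvement on a single voter's advantage therefore takes $\Theta(m)$ voters.

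In Section 5, we ask whether a small group can at least gain on well-behaved populations while losing nothing on the others. It cannot. As $m$ grows, a rule that is never noticeably worse than the average voter must return a near copy of one vote under standard random utility models, and it gains nothing there (Theorem 5.1). The conclusion resembles the quantitative Arrow theorems of Kalai [2002] and Mossel [2012]. Those results assume independence of irrelevant alternatives, whereas our only requirement on the rule is accuracy.

Weak and strong stochastic transitivity have also been contrasted in the sample complexity of ranking from actively chosen comparisons [Jin et al., 2025]. Here all comparisons are observed and the majority tournament is always informative. The loss comes entirely from having to output a ranking.

## 2 PRELIMINARIES

Let $A$ be a set of $m\ge2$ alternatives. A *ranking* is a bijection $\sigma:A\to[m]$, with position $1$ the best. We encode it by the matrix $s(\sigma)$ with entries $s(\sigma)_{ab}=\operatorname{sgn}(\sigma(b)-\sigma(a))$. For matrices indexed by $A$, let

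$$\langle P,Q\rangle\triangleq\frac1{m(m-1)}\sum_{a\ne b}P_{ab}Q_{ab}.$$

The *Kendall tau* distance $d_{KT}(\sigma,\sigma')$ counts the pairs that $\sigma$ and $\sigma'$ order differently, so $\langle s(\sigma),s(\sigma')\rangle=1-2d_{KT}(\sigma,\sigma')/\binom m2$.

A *population* $D$ is a distribution over rankings, and we write $y=y(D)\triangleq\mathbb E_{\sigma\sim D}[s(\sigma)]$. The ground truth is $\sigma^*$, and $s^*=s(\sigma^*)$. When $\sigma^*$ is fixed, we name the alternatives so that it is $1\succ\cdots\succ m$. The numbers $y_{ac}$ with $a<c$ are then the *margins* of $D$: a voter orders the pair correctly with probability $(1+y_{ac})/2$. We write $\operatorname{avg}$ for an average over these $\binom m2$ pairs. A population is:

- *weakly competent* if all margins are nonnegative;
- *competent* if all margins are positive;
- *strongly competent* if it is competent and $y_{ac}\ge\max\{y_{ab},y_{bc}\}$ whenever $a<b<c$.

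The last condition is strong stochastic transitivity. It holds in the Mallows, Thurstone and Plackett–Luce models. It also holds whenever all pairs have the same competence $p>1/2$.

A *rule* $f$ maps a profile $\boldsymbol\sigma=(\sigma_1,\dots,\sigma_n)$ to a possibly random ranking. The *accuracies* of the average voter and of the rule are

$$\operatorname{acc}(D)\triangleq\langle y(D),s^*\rangle,\qquad \operatorname{acc}(f,D)\triangleq\mathbb E_{\boldsymbol\sigma\sim D^n}\langle s(f(\boldsymbol\sigma)),s^*\rangle .$$

Higher accuracy means lower expected Kendall tau error. Random guessing has accuracy $0$, and copying a fixed voter has accuracy $\operatorname{acc}(D)$.

Finally, for odd $k$, let $M_k(y)$ be the expected majority of $k$ independent signs with mean $y$. The standard formula $M_k'(y)=k\binom{k-1}{(k-1)/2}2^{1-k}(1-y^2)^{(k-1)/2}$ shows that $M_k$ is increasing, and that

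$$M_3(y)=y+\tfrac12y(1-y^2),\qquad M_k(y)=\Theta(\sqrt k\,y)\quad\text{for }0\le y\le k^{-1/2}.\tag{1}$$

## 3 BEATING THE AVERAGE VOTER, WITH THREE VOTERS

Our rule, TIERS, draws a uniformly random *pivot* $r\in A$ and divides the alternatives into three tiers, in one of two ways.

- With probability $2/3$ it uses the *majority split*. The top tier contains the alternatives that at least two voters rank above $r$. The middle tier is $\{r\}$, and the bottom tier contains the rest.
- With probability $1/3$ it uses the *agreement split*. The top tier contains the alternatives that voters 2 and 3 both rank above $r$, and the bottom tier those that both rank below $r$. The middle tier contains the rest, including $r$.

The rule lists the tiers from top to bottom, and orders each tier as voter 1 does.

**Example 3.1.** Let the votes be $abcd$, $bdca$ and $dabc$, and let the pivot be $b$. The majority split has tiers $\{a\},\{b\},\{c,d\}$ and returns $abcd$. The agreement split has tiers $\emptyset,\{a,b,d\},\{c\}$ and returns $abdc$.

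Let $\Gamma\triangleq\operatorname{avg}y_{ac}(1-y_{ac}^2)$. By Equation (1), three voters would gain $\Gamma/2$ if they could output their majority tournament. For a competent population, $\Gamma>0$ unless every vote equals the truth.

**Theorem 3.2.** *For every $m$ and every strongly competent population $D$,*

$$\operatorname{acc}(\mathrm{TIERS},D)-\operatorname{acc}(D)\ \ge\ \frac1{18}\operatorname{avg}\Big[\frac{c-a+1}{m}\,y_{ac}(1-y_{ac}^2)\Big]\ \ge\ \frac{\Gamma^2}{72}.$$

*If all margins equal $y$, the gain is at least $y(1-y^2)/54$.*

Random pivots, and their analysis one triple at a time, come from Ailon et al. [2008]. Our task is to make every triple contribute a gain. Define the *gain* of a triple as the sum, over its three members $r$, of

$$\mathbb E\big[s(\mathrm{TIERS}(\boldsymbol\sigma))_{pq}\mid\text{the pivot is }r\big]-y_{pq},$$

where $p<q$ are the other two members. Either split alone can make this sum negative, which is why we mix them. The following lemma is proved in Appendix A.

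**Lemma 3.3.** *If $D$ is strongly competent, the gain of each triple $a<b<c$ is at least $y_{ac}(1-y_{ac}^2)/18$.*

*Proof of Theorem 3.2.* Write $\gamma_{ac}=y_{ac}(1-y_{ac}^2)$. Under both splits, a pair that contains the pivot is ordered by majority, so it gains $\gamma_{ac}/2$. Summing over all pairs and pivots,

$$m\binom m2\big(\operatorname{acc}(\mathrm{TIERS},D)-\operatorname{acc}(D)\big)\ge\sum_{a<c}\gamma_{ac}+\sum_{a<b<c}\frac{\gamma_{ac}}{18}\ge\sum_{a<c}\frac{(c-a+1)\gamma_{ac}}{18}.$$

This is the first inequality. At most a $2u$ fraction of the pairs have $c-a+1\le um$, and $\gamma_{ac}\le1$. The weighted average in the theorem is therefore at least $\int_0^{\Gamma/2}(\Gamma-2u)\,du=\Gamma^2/4$. The last claim follows from $\operatorname{avg}(c-a+1)=(m+4)/3$. □

No rule achieves this with two voters, for any $m$. Let the truth be a fixed ranking or its reverse, with equal probability. Suppose each voter reports the truth with probability $p\in(1/2,1)$ and its reverse otherwise. Two different votes carry no information, so any rule has expected accuracy at most $p^2-(1-p)^2=2p-1$. This is the accuracy of one voter.

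## 4 BEATING THE AVERAGE VOTER, WITH A CROWD

We now assume competence only. Define the *amplification factor*

$$\Lambda(n,m)\triangleq\sup_f\inf_D\frac{\operatorname{acc}(f,D)}{\operatorname{acc}(D)},$$

where the infimum is over all ground truths and all competent populations with margins at most $n^{-1/2}$. The cap on the margins ensures that there is room to improve: by Equation (1), the majority tournament amplifies the accuracy of every such population by $\Theta(\sqrt n)$. Our upper bounds remain valid without the cap.

**Theorem 4.1.** *For all $n\ge1$ and $m\ge2$,*

$$\Lambda(n,m)=\Theta\big(1+\sqrt{n/m}\big).$$

*Furthermore, as $m/n\to\infty$,*

$$1\le\Lambda(n,m)\le1+O\Big(\frac{\log\log(m/n)}{\log(m/n)}\Big).$$

*Consequently, for every fixed $\lambda>1$, the least $n$ with $\Lambda(n,m)\ge\lambda$ is $\Theta(m)$.*

### 4.1 Rules That Amplify

Let $k$ be the largest odd integer not exceeding $n$. Let $T$ be the majority tournament of the first $k$ voters, viewed as an antisymmetric matrix with off-diagonal entries $\pm1$. Its expectation has entries $Y_{ab}=M_k(y_{ab})$.

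We first show that the dependence on $m$ disappears under strong competence.

**Proposition 4.2.** *There is a rule with accuracy at least $\frac13\operatorname{avg}Y_{ac}$ on every strongly competent population. When the margins are at most $n^{-1/2}$, this is an amplification by $\Omega(\sqrt n)$.*

*Proof.* Choose a random pivot $r$, place the other alternatives above or below it according to $T$, and shuffle each side uniformly. For $p,q\ne r$, the expected $(p,q)$ entry of the output is $(Y_{pr}+Y_{rq})/2$. Over the three pivots of a triple $a<b<c$, with $p<q$ each time, these terms sum to $Y_{ac}$. By strong competence, this is at least $(Y_{ab}+Y_{bc}+Y_{ac})/3$. Each pair lies in $m-2$ triples, and is ordered by $T$ when it contains the pivot. The accuracy is thus at least $\frac1m\big(2+\frac{m-2}3\big)\operatorname{avg}Y_{ac}$. □

For general populations we round $T$ differently. Alon [2002] proved that every tournament is the majority relation of a distribution over rankings with margins $\Omega(m^{-1/2})$. We need those margins to be exactly equal, so we give a construction.

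**Lemma 4.3.** *There is $\kappa_m\ge1/(6\sqrt m)$ such that for every tournament $T$, some random ranking $\rho$ satisfies $\mathbb E[s(\rho)]=\kappa_mT$.*

*Proof.* Choose a uniformly random set $B\subset A$ of size $\ell=\lceil m/2\rceil$, and let $C=A\setminus B$. Give each $b\in B$ an independent uniform sign $\xi_b$. Give each $c\in C$ the sign $\xi_c$ of $\sum_{b\in B}T_{cb}\xi_b$, breaking ties at random. By symmetry, $\mathbb E[\xi_b\xi_c\mid B]=T_{cb}\,\mathbb E|S_\ell|/\ell$, where $S_\ell$ is a sum of $\ell$ uniform signs. Khintchine's inequality gives $\mathbb E|S_\ell|\ge\sqrt{\ell/2}$.

Divide $B$ and $C$ by sign, and list the groups $C^+,B^+,C^-,B^-$ in a uniformly random cyclic rotation of this order. Shuffle each group uniformly. Given $B$ and the signs, the expected entry of $s(\rho)$ is $\xi_b\xi_c/2$ at $(c,b)\in C\times B$, and is zero within $B$ and within $C$. Every pair is separated by $B$ with the same probability, which is at least $1/2$. The claim follows with $\kappa_m\ge1/(4\sqrt{2\ell})$. □

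Applied to the majority tournament, the lemma gives accuracy $\kappa_m\operatorname{avg}Y_{ac}$. By Equation (1), $\Lambda(n,m)=\Omega(\sqrt{n/m})$. Copying a voter gives $\Lambda(n,m)\ge1$. This proves the lower bounds in Theorem 4.1.

### 4.2 Populations That Resist Amplification

For an integer $N\ge1$, define

$$h(x,x')\triangleq\sum_{j=1}^N\sin 2\pi j(x'-x),\qquad \lambda_N\triangleq\int_0^1\!\!\int_0^1h(x,x')\operatorname{sgn}(x'-x)\,dx\,dx'=\frac1\pi\sum_{j=1}^N\frac1j .$$

Sine kernels of this kind were used by Charikar et al. [2007] to separate acyclic subgraphs from directed cuts by a logarithmic factor. Let $X_{ia}$, for $i\in[n]$ and $a\in A$, be independent and uniform on $[0,1]$, and put

$$W_{ab}\triangleq\sum_{i=1}^nh(X_{ia},X_{ib}).$$

**Lemma 4.4.** $\Lambda(n,m)\le\lambda_N^{-1}\,\mathbb E\max_\rho\langle s(\rho),W\rangle$.

*Proof.* Fix $n,m,N$ and let $\epsilon\to0$. For a ground truth $a_1\succ\cdots\succ a_m$, define $D$ as follows. With probability $\epsilon^2$, the voter reports the truth. Otherwise she draws $x\in[0,1]^A$ with density

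$$1+\epsilon\sum_{j=1}^{m-1}h(x_{a_j},x_{a_{j+1}})$$

and ranks the alternatives by increasing $x_a$.

The function $h$ integrates to zero in each argument. Hence this is a probability density for small $\epsilon$, and its $j$th term affects only the margin of the pair $(a_j,a_{j+1})$. Consecutive pairs have margin $\epsilon\lambda_N+O(\epsilon^2)$, and all other pairs have margin $\epsilon^2$. So $D$ is competent, obeys the cap for small $\epsilon$, and satisfies

$$\operatorname{acc}(D)=2\epsilon\lambda_N/m+O(\epsilon^2).$$

Now fix a rule $f$ and draw $\sigma^*$ uniformly. Let $F$ be the matrix of the output of $f$ on the votes induced by $X$. Let $I_{ab}$ indicate that $a$ immediately precedes $b$ in $\sigma^*$. Expanding the product of the $n$ densities and using $\mathbb E[s^*]=0$, we get

$$\mathbb E_{\sigma^*}\operatorname{acc}(f,D)=\epsilon\sum_{a\ne b}\mathbb E\Big[W_{ab}\big\langle F,\mathbb E_{\sigma^*}[I_{ab}s^*]\big\rangle\Big]+O(\epsilon^2).$$

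We have $\Pr[I_{ab}=1]=1/m$. Given this event, the block $ab$ and the other $m-2$ alternatives appear in uniformly random order. Thus $\mathbb E[I_{ab}s^*]$ equals $1/m$ at $(a,b)$, equals $-1/m$ at $(b,a)$, and vanishes elsewhere. Therefore

$$\mathbb E_{\sigma^*}\operatorname{acc}(f,D)=\frac{2\epsilon}m\,\mathbb E\langle F,W\rangle+O(\epsilon^2).$$

Some ground truth does no better than this average. Divide by $\operatorname{acc}(D)$ and let $\epsilon\to0$. □

Following one voter earns $\lambda_N$ in the maximization of Lemma 4.4. We must show that no ranking earns much more by combining voters. For a power of two $K$, cut $\rho$ into consecutive blocks of $K$ alternatives, the last possibly shorter. Write $s(\rho)=s^{\rm in}(\rho)+s^{\rm out}(\rho)$, where $s^{\rm in}$ keeps the entries within blocks. We bound the first part by a dyadic union bound, as Fernandez de la Vega [1983] did for random tournaments, and the second part spectrally.

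**Lemma 4.5.** *Let $2\le K\le2m$ and $L=\frac K2\ln\frac{2em}K$. Then*

$$\mathbb E\max_\rho\langle s^{\rm in}(\rho),W\rangle=O\Big(N\,\frac{\sqrt{nL}+L}m\Big).$$

*Proof.* The variables $jX_{ia}\bmod1$ are uniform, so the $N$ frequencies contribute identically distributed matrices. It suffices to treat $N=1$.

Fix disjoint sets $B,C\subset A$ of size at most $k\le m$. Voter $i$ contributes $\det(z_B,z_C)$ to $\sum_{b\in B,c\in C}W_{bc}$, where $z_B=\sum_{b\in B}(\cos2\pi X_{ib},\sin2\pi X_{ib})$. Let $v$ be a standard Gaussian vector in $\mathbb R^2$. For $0<t\le1/(2k)$, two applications of Hoeffding's lemma give

$$\mathbb Ee^{t\det(z_B,z_C)}\le\mathbb Ee^{t^2k|z_B|^2/2}=\mathbb Ee^{t\sqrt k\,v\cdot z_B}\le\mathbb Ee^{t^2k^2|v|^2/2}=\frac1{1-t^2k^2}\le e^{2t^2k^2}.$$

There are at most $e^{2L_k}$ choices of $(B,C)$, where $L_k=k\ln(em/k)$. Let $Z_k$ be the maximum of $\sum_{b\in B,c\in C}W_{bc}$ over them. Taking $t=\min\{\sqrt{L_k/n},1/2\}/k$, we obtain

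$$\mathbb EZ_k\le2L_k/t+2ntk^2\le4k\big(\sqrt{nL_k}+L_k\big).$$

Repeatedly halving the blocks partitions their internal pairs into sets of the form $B\times C$. For each $k=1,2,4,\dots,K/2$, there are at most $m/k$ of these, with sides of size at most $k$. The expectation in the lemma is therefore at most $\frac8{m-1}\sum_k(\sqrt{nL_k}+L_k)$. For $k=2^{-j}K/2$ we have $L_k\le2^{-j}(1+j)L$, so the sum is $O(\sqrt{nL}+L)$. □

Below, $\|\cdot\|$ is the operator norm and $\|\cdot\|_*$ is the sum of the singular values.

**Lemma 4.6.** *Let $J=\lceil m/K\rceil$. For every $\rho$,*

$$\|s^{\rm out}(\rho)\|_*\le\frac2\pi(m+K)(\ln J+2).$$

*Moreover, $\mathbb E\|W\|\le\frac12\big(\sqrt m+O(N^{3/2}\sqrt n)\big)^2$.*

*Proof.* Let $S$ be the $J\times J$ matrix with entries $S_{ab}=\operatorname{sgn}(b-a)$. For each $\omega$ with $\omega^J=-1$, the vector $(\omega^b)_b$ is an eigenvector of $S$ with eigenvalue $(1+\omega)/(1-\omega)$. Since $S$ is normal,

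$$\|S\|_*=\sum_{l=1}^J\Big|\cot\frac{(2l-1)\pi}{2J}\Big|\le\frac{4J}\pi\sum_{l\le J/2}\frac1{2l-1}\le\frac{2J}\pi(\ln J+2).$$

After relabeling, $s^{\rm out}(\rho)$ is a principal submatrix of the Kronecker product of $S$ with the $K\times K$ all-ones matrix. Hence $\|s^{\rm out}(\rho)\|_*\le K\|S\|_*$, and the first claim follows from $KJ\le m+K$.

Next, let $V$ be the $m\times2nN$ matrix whose row $a$ lists $\sqrt2\cos2\pi jX_{ia}$ and $\sqrt2\sin2\pi jX_{ia}$ for all $i$ and $j$. The subtraction formula for the sine gives $W=\frac12VQV^{\mathsf T}$ for an orthogonal matrix $Q$. Thus $\|W\|\le\frac12\|V\|^2$.

The rows of $V$ are independent, centered and isotropic. Each row consists of $n$ independent centered blocks of Euclidean norm $\sqrt{2N}$, so by Hoeffding's lemma it has sub-Gaussian norm $O(\sqrt N)$. We now use Theorem 4.6.1 of Vershynin [2018]: an $m\times d$ matrix with independent, centered, isotropic rows of sub-Gaussian norm at most $\psi$ has operator norm at most $\sqrt m+C\psi^2(\sqrt d+t)$ with probability at least $1-2e^{-t^2}$, for an absolute constant $C$. Integrating this tail bound with $d=2nN$ proves the second claim. □

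*Proof of Theorem 4.1.* Only the upper bounds remain. First take $N=1$ and let $K$ be the least power of two that is at least $m$. Then $s^{\rm out}=0$ and $L\le m$, so Lemmas 4.4 and 4.5 give $\Lambda(n,m)=O(1+\sqrt{n/m})$.

Now let $m/n$ be large. Take $N=\lfloor(m/n)^{1/4}\rfloor$, and choose $K$ with

$$\frac m{N\ln N}\le K<\frac{2m}{N\ln N}.$$

Then $L=O(m/N)$, and Lemma 4.5 bounds the contribution of $s^{\rm in}$ by $O(\sqrt{nN/m}+1)=O(1)$. We also have $\ln J\le\ln N+O(\ln\ln N)$ and $N^{3/2}\sqrt n\le\sqrt{m/N}$. By Lemma 4.6 and the duality of the two norms,

$$\mathbb E\max_\rho\langle s^{\rm out}(\rho),W\rangle\le\frac{\max_\rho\|s^{\rm out}(\rho)\|_*\cdot\mathbb E\|W\|}{m(m-1)}\le\frac{\ln N+O(\ln\ln N)}\pi .$$

Since $\lambda_N\ge(\ln N)/\pi$, Lemma 4.4 yields $\Lambda(n,m)\le1+O(\ln\ln N/\ln N)$. □

## 5 BEATING THE AVERAGE VOTER, AT A PRICE

Theorem 4.1 leaves room for a compromise. A rule might match the average voter on difficult populations and beat her on ordinary ones. To examine this possibility, define

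$$\operatorname{harm}(f)\triangleq\sup_D\big(\operatorname{acc}(D)-\operatorname{acc}(f,D)\big),$$

where the supremum is over all ground truths and competent populations. By continuity, it is unchanged if we allow weakly competent populations. Copying a uniformly random voter has harm $0$.

Our ordinary populations are random utility models. Fix a positive density $g$ on $\mathbb R$ with $\log g$ strictly concave. Alternative $a\in[m]$ has true cost $\theta_a=a/m$. A voter from the population $D^g_m$ ranks the alternatives by increasing $\theta_a+\xi_a$, where the $\xi_a$ are independent with density $g$. Gaussian noise gives the Thurstone model and reflected Gumbel noise gives the Plackett–Luce model, each at any fixed noise level. These populations are strongly competent, and TIERS beats their average voter by a constant as $m\to\infty$.

**Theorem 5.1.** *Fix $n$ and $g$. Let $f_m$ be $n$-voter rules, for an unbounded sequence of values of $m$, with $\operatorname{harm}(f_m)\to0$. Then, for votes drawn independently from $D_m^g$,*

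$$\mathbb E\min_{i\in[n]}d_{KT}(f_m(\boldsymbol\sigma),\sigma_i)=o(m^2)\qquad\text{and}\qquad\operatorname{acc}(f_m,D_m^g)-\operatorname{acc}(D_m^g)\to0 .$$

**Corollary 5.2.** *For all $n$, $g$ and $\gamma>0$, there is $\eta>0$ such that the following holds for all large $m$. Every $n$-voter rule with $\operatorname{acc}(f,D^g_m)\ge\operatorname{acc}(D^g_m)+\gamma$ has $\operatorname{acc}(f,D)\le\operatorname{acc}(D)-\eta$ for some population $D$ whose margins are all at least $\eta$.*

*Proof.* By Theorem 5.1, there is $\eta_0>0$ such that all these rules have harm above $\eta_0$ for large $m$. Take a population witnessing this, and replace each vote by the truth with probability $\eta=\eta_0/(2n+1)$. The average voter's accuracy does not decrease, and the rule's accuracy changes by at most $2n\eta$. □

The proof of Theorem 5.1 has two parts. First, a rule with little harm must respond to the order in which each voter puts nearby alternatives, with a total response of at least $1$. Second, a ranking can respond this strongly only by following a single voter. Comparing orders at ever finer scales also underlies the hardness results of Guruswami et al. [2011] for ordering problems.

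Fix a rule $f$ and a population $\bar D$ with $y(\bar D)=0$. For a population $E$, let

$$\phi(E)\triangleq\sum_{i=1}^n\mathbb E[s(f(\boldsymbol\sigma))],$$

where in the $i$th term $\sigma_i\sim E$ and the other votes are drawn independently from $\bar D$. The map $\phi$ is linear under mixtures, and its entries lie in $[-n,n]$. We identify a ranking with the population concentrated on it.

**Lemma 5.3.** *Suppose $\operatorname{harm}(f)\le\eta$, where $0<\eta\le1$. Cut a ranking $\sigma$ into consecutive blocks, and let $H$ be $s(\sigma)$ with the entries between blocks set to zero. Let $R$ be the population that lists the blocks in reverse order and shuffles each uniformly. Then*

$$\langle\phi(\sigma),H\rangle\ge\langle H,H\rangle-\langle\phi(R),H\rangle-8n\sqrt\eta .$$

*Proof.* Let $E$ be weakly competent for some $\sigma^*$, and let $q(\epsilon)$ be the accuracy of $f$ on $(1-\epsilon)\bar D+\epsilon E$. This mixture is weakly competent, so $q(\epsilon)\ge\epsilon\langle y(E),s^*\rangle-\eta$. The population $\bar D$ is also weakly competent for the reverse of $\sigma^*$, so $q(0)\le\eta$. Conditioning on whether zero, one, or more votes come from $E$ gives

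$$q(\epsilon)\le\eta+\epsilon\langle\phi(E),s^*\rangle+2n^2\epsilon^2 .$$

With $\epsilon=\sqrt\eta/n$, the two bounds imply

$$\langle\phi(E),s^*\rangle\ge\langle y(E),s^*\rangle-4n\sqrt\eta.\tag{2}$$

Now take $E=\frac12\sigma+\frac12R$, for which $y(E)=H/2$. It is weakly competent for $\sigma$. It is also weakly competent for the ranking that reverses the order of the blocks but agrees with $\sigma$ inside them. The matrices of these two rankings average to $H$. Average Equation (2) over them and multiply by two. □

For the second part, divide $[0,1]$ into $J$ equal intervals, called *cells*. Let $b_J(x,x')=\operatorname{sgn}(x'-x)$ if $x$ and $x'$ share a cell, and $b_J(x,x')=0$ otherwise. Consider a random point $(X,U)\in[0,1]^2$ with uniform marginals, and an independent copy $(X',U')$. Let $\kappa_x$ be the conditional law of $U$ given $X=x$, and define

$$c_J(X,U)\triangleq J\,\mathbb E[b_J(X,X')\operatorname{sgn}(U'-U)],\qquad\alpha(X,U)\triangleq\mathbb E[\kappa_X(\{U\})].$$

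One should think of $X$ and $U$ as the positions of a random alternative in a vote and in the output. Note that $|c_J|\le1$.

**Lemma 5.4.** $\limsup_{J\to\infty}|c_J(X,U)|\le\alpha(X,U)$.

*Proof.* We claim that for every continuous $F$ on $[0,1]^2$,

$$J\,\mathbb E[b_J(X,X')F(U,U')]\to0,\qquad J\,\mathbb E[|b_J(X,X')|F(U,U')]\to\int_0^1(\kappa_x\otimes\kappa_x)(F)\,dx .$$

All these functionals of $F$ have norm at most $1$. By the Stone–Weierstrass theorem, we may therefore take $F(u,u')=F_1(u)F_2(u')$. We can then replace $F(U,U')$ by $w_1(X)w_2(X')$, where $w_l(x)=\int F_l\,d\kappa_x$. Both limits are immediate if $w_1$ and $w_2$ are continuous. They extend to bounded measurable functions by bounded approximation in $L^1$, because $J|b_J|$ integrates to $1$ in each argument.

Let $\psi(u,u')$ be $(u'-u)/\delta$ truncated to $[-1,1]$. Then $|\operatorname{sgn}(u'-u)-\psi|\le1-|\psi|$, so the claim gives

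$$\limsup_J|c_J|\le\int_0^1(\kappa_x\otimes\kappa_x)(1-|\psi|)\,dx.$$

As $\delta\to0$, the right side tends to $\int_0^1(\kappa_x\otimes\kappa_x)(\{u=u'\})\,dx=\alpha(X,U)$. □

**Lemma 5.5.** *Let $X_1,\dots,X_n,U$ each be uniform on $[0,1]$, and suppose $(X_1,\dots,X_n)$ has a positive density on $(0,1)^n$. Then $\sum_i\alpha(X_i,U)\le1$. If equality holds, there is an $i$ such that $U$ is almost surely a function of $X_i$.*

*Proof.* Let $\kappa^i_x$ be the law of $U$ given $X_i=x$. For $i\ne j$,

$$\int_0^1\!\!\int_0^1(\kappa^i_x\otimes\kappa^j_{x'})(\{u=u'\})\,dx\,dx'=\Pr[U=U']=0 .$$

Thus $\kappa^i_x$ and $\kappa^j_{x'}$ have no common atom for almost every $(x,x')$. Since $(X_i,X_j)$ has a density, almost surely at most one of the numbers $\kappa^i_{X_i}(\{U\})$ is positive. Their sum is at most $1$, which proves the inequality.

If equality holds, then almost surely some $\kappa^i_{X_i}$ is a point mass. Let $N_i$ be the set of $x$ for which $\kappa^i_x$ is not a point mass. The product $N_1\times\cdots\times N_n$ has probability zero. It also has Lebesgue measure zero, because the density is positive. Hence some $N_i$ is null. □

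*Proof of Theorem 5.1.* It suffices to show that every subsequence has a further subsequence along which the conclusions hold.

*Normalizing the model.* Let $G$ be the distribution function of $\theta+\xi$, where $\theta$ is uniform on $[0,1]$ and $\xi$ is independent with density $g$. Give alternative $a$ the score $X_a=G(\theta_a+\xi_a)$. Its density is $p(x\mid\theta_a)$, where

$$p(x\mid\theta)=\frac{g(G^{-1}(x)-\theta)}{G'(G^{-1}(x))}.$$

This function is positive and continuous on $(0,1)\times[0,1]$, and $\int_0^1p(x\mid\theta)\,d\theta=1$. Strict concavity of $\log g$ gives

$$p(x\mid\theta)\,p(x'\mid\theta')>p(x\mid\theta')\,p(x'\mid\theta)\qquad\text{for }x<x'\text{ and }\theta<\theta'.\tag{3}$$

A voter from $\bar D$ draws these scores and an independent uniform sign $\zeta$. She ranks by increasing score if $\zeta=1$, and by decreasing score otherwise. Then $y(\bar D)=0$. Draw all $n$ votes from $\bar D$, with signs $\zeta_i$ and scores $X_{ia}$.

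*The rule responds to nearby pairs.* Fix $J$. Apply Lemma 5.3 to a vote from $\bar D$, with blocks given by the cells of its scores, so that $H_{ab}=\zeta\,b_J(X_a,X_b)$. As $m\to\infty$, we have $\mathbb E\langle H,H\rangle\to1/J$.

The population $R$ depends only on $\zeta$ and on which cell contains each score. Conditioning on this information yields $\limsup_m|\mathbb E\langle\phi(R),H\rangle|\le n\beta_J/J$, where

$$\beta_J=J\sum_{\text{cells }I}\int_0^1\!\!\int_0^1\Big|\int_I\!\int_I\operatorname{sgn}(x'-x)\,p(x\mid\theta)\,p(x'\mid\theta')\,dx\,dx'\Big|\,d\theta\,d\theta'.$$

Each cell contributes at most $1/J$ to $\beta_J$. Cells within a fixed compact subinterval of $(0,1)$ contribute $o(1/J)$ uniformly, by uniform continuity of $p$ and antisymmetry of the sign. Hence $\beta_J\to0$.

Let $H^i$ be the matrix $H$ of voter $i$. By the definition of $\phi$, taking expectations in Lemma 5.3 gives

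$$\liminf_{m\to\infty}\ J\sum_{i=1}^n\mathbb E\langle s(f_m(\boldsymbol\sigma)),H^i\rangle\ge1-n\beta_J.\tag{4}$$

*Passing to a limit.* We take a weak limit, as in the theory of permutation limits [Hoppen et al., 2013]. Let $\nu_m$ be the uniform measure on the $m$ points

$$\big(\theta_a,\,X_{1a},\dots,X_{na},\,f_m(\boldsymbol\sigma)(a)/m\big)\in[0,1]^{n+2}.$$

Probability measures on this cube form a compact metric space. Along a subsequence, $(\zeta_1,\dots,\zeta_n,\nu_m)$ therefore converges in distribution to some $(\zeta_1,\dots,\zeta_n,\nu)$.

Write $(\theta,X_1,\dots,X_n,U)$ for a sample from $\nu$. For almost every $\nu$, the coordinate $U$ is uniform and, by the law of large numbers, $(\theta,X_1,\dots,X_n)$ has density $\prod_ip(x_i\mid\theta)$. In particular, the hypotheses of Lemmas 5.4 and 5.5 hold.

All statistics used below are integrals against $\nu_m\otimes\nu_m$ of products of cell indicators and signs of coordinate differences, up to a factor $m/(m-1)$. The marginals of $\nu$ have no atoms, so the discontinuities of these integrands are $\nu\otimes\nu$-null. The statistics thus converge jointly in distribution. They are bounded, so their expectations converge as well.

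Equation (4) now gives $\mathbb E\sum_i|c_J(X_i,U)|\ge1-n\beta_J$, where the expectation is over $\nu$. By the reverse Fatou lemma, $\mathbb E\limsup_J\sum_i|c_J(X_i,U)|\ge1$. On the other hand, Lemmas 5.4 and 5.5 give

$$\limsup_J\sum_i|c_J(X_i,U)|\le\sum_i\alpha(X_i,U)\le1 .$$

Equality must hold for almost every $\nu$. Hence $U=t(X_i)$ for some voter $i$ and some function $t$, both of which may depend on $\nu$.

*Identifying the function.* Condition on $\zeta_1=\cdots=\zeta_n=1$. This event has probability $2^{-n}$, and on it the votes are independent samples from $D_m^g$. Define

$$k(x,x')=\int_0^1\!\!\int_0^1\operatorname{sgn}(\theta'-\theta)\,p(x\mid\theta)\,p(x'\mid\theta')\,d\theta\,d\theta'.$$

This function is antisymmetric, and by Equation (3) it is strictly positive for $x<x'$. Consequently,

$$\lim\operatorname{acc}(f_m,D_m^g)=\mathbb E\iint\operatorname{sgn}\big(t(x')-t(x)\big)\,k(x,x')\,dx\,dx'\le\iint|k|=\lim\operatorname{acc}(D_m^g).$$

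The reverse inequality holds because $D^g_m$ is competent and $\operatorname{harm}(f_m)\to0$. This proves the second conclusion. Equality also forces $\operatorname{sgn}(t(x')-t(x))=\operatorname{sgn}(x'-x)$ almost everywhere, almost surely. Therefore $\mathbb E\max_i\langle s(f_m(\boldsymbol\sigma)),s(\sigma_i)\rangle\to1$, which is the first conclusion. □

## 6 DISCUSSION

**What must be assumed.** A small group can provably outperform its average member without a parametric noise model. However, independence and competence, which suffice for two alternatives, do not secure a gain that persists as the number of alternatives grows. Strong stochastic transitivity does. Corollary 5.2 applies to every rule, including Kemeny's, Borda's, those of Benade et al. [2017], and TIERS itself.

**Scope of the negative results.** The populations of Section 4.2 have very small margins, concentrated on neighboring pairs. Those of Corollary 5.2 have margins bounded away from zero, but the compactness argument gives no explicit constants. Both results concern many alternatives, so they do not conflict with the gains that voting shows in experiments with four.

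**The size of the gain.** TIERS uses a single pivot. When voters confuse only nearby alternatives, it removes a small fraction of their errors. We leave open whether a bounded number of strongly competent voters can always gain $\Omega(\Gamma)$, a constant fraction of what the majority tournament gains.

## REFERENCES

N. Ailon, M. Charikar, and A. Newman. 2008. Aggregating inconsistent information: Ranking and clustering. *Journal of the ACM* 55, 5.

N. Ailon and M. Mohri. 2008. An efficient reduction of ranking to classification. In *Proceedings of COLT*. arXiv:0710.2889.

N. Alon. 2002. Voting paradoxes and digraphs realizations. *Advances in Applied Mathematics* 29, 1, 126–135.

G. Benade, A. Kahng, and A. D. Procaccia. 2017. Making right decisions based on wrong opinions. In *Proceedings of EC*.

I. Caragiannis, A. D. Procaccia, and N. Shah. 2016. When do noisy votes reveal the truth? *ACM Transactions on Economics and Computation* 4, 3.

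M. Charikar, K. Makarychev, and Y. Makarychev. 2007. On the advantage over random for maximum acyclic subgraph. In *Proceedings of FOCS*.

Marquis de Condorcet. 1785. *Essai sur l'application de l'analyse à la probabilité des décisions rendues à la pluralité des voix*. Imprimerie Royale.

F. Dietrich and C. List. 2026. Collective intelligence through aggregation. arXiv:2610.06652.

W. Fernandez de la Vega. 1983. On the maximum cardinality of a consistent set of arcs in a random tournament. *Journal of Combinatorial Theory, Series B* 35, 328–332.

V. Guruswami, J. Håstad, R. Manokaran, P. Raghavendra, and M. Charikar. 2011. Beating the random ordering is hard: Every ordering CSP is approximation resistant. *SIAM Journal on Computing* 40, 3, 878–914.

C. Hoppen, Y. Kohayakawa, C. G. Moreira, B. Ráth, and R. M. Sampaio. 2013. Limits of permutation sequences. *Journal of Combinatorial Theory, Series B* 103, 1, 93–113.

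T. Jin, Y. Wu, Q. Gu, and F. Farnoud. 2025. Ranking with multiple oracles: From weak to strong stochastic transitivity. In *Proceedings of ICML*. 28138–28156.

G. Kalai. 2002. A Fourier-theoretic perspective on the Condorcet paradox and Arrow's theorem. *Advances in Applied Mathematics* 29, 3, 412–426.

A. Korba, S. Clémençon, and E. Sibony. 2017. A learning theory of ranking aggregation. In *Proceedings of AISTATS*.

E. Mossel. 2012. A quantitative Arrow theorem. *Probability Theory and Related Fields* 154, 49–88.

A. D. Procaccia, N. Shah, and Y. Zick. 2016. Voting rules as error-correcting codes. *Artificial Intelligence* 231, 1–16.

R. Vershynin. 2018. *High-Dimensional Probability*. Cambridge University Press.

H. P. Young. 1988. Condorcet's theory of voting. *American Political Science Review* 82, 4, 1231–1244.

## A PROOF OF LEMMA 3.3

Fix $a<b<c$, and let $P(\cdot)$ be the probability that a voter puts the triple in a given order. For $r\in\{a,b,c\}$, with $p<q$ the other two members, define

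$$x_r=P(prq),\qquad x_r'=P(qrp),\qquad\mu_r=x_r+x_r',\qquad\delta_r=x_r-x_r',\qquad w_r=y_{pq}.$$

All sums below range over $r\in\{a,b,c\}$. Writing $y=y_{ac}$, we have

$$\sum\mu_r=1,\qquad w_b=y=\sum\delta_r,\qquad w_a=y-2\delta_c,\qquad w_c=y-2\delta_a .$$

Strong competence gives $\delta_a,\delta_c\ge0$, and $\delta_b=(w_a+w_c)/2>0$. So $0\le\delta_r\le\mu_r$ for all $r$. Let $G_{\rm maj}$ and $G_{\rm agr}$ be the gains of the triple under the two splits. We must show that

$$2G_{\rm maj}+G_{\rm agr}\ge y(1-y^2)/6 .$$

**The agreement split.** With pivot $r$, alternative $p$ lands in a higher tier than $q$ exactly when at least one of voters 2 and 3 reports $prq$ and neither reports $qrp$. This has probability $x_r^2+2x_r(1-\mu_r)$. The probability that $q$ lands higher is the same expression in $x_r'$. The difference of these probabilities is $\delta_r(2-\mu_r)$, and their sum is

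$$v_r=2\mu_r-\tfrac32\mu_r^2+\tfrac12\delta_r^2.$$

Voter 1 is independent of the tiers, so

$$G_{\rm agr}=\sum\big[\delta_r(2-\mu_r)-w_rv_r\big]=\Phi+2\delta_av_c+2\delta_cv_a,\tag{5}$$

where $\Phi\triangleq\frac y2\sum(3\mu_r^2-\delta_r^2)-\sum\delta_r\mu_r$.

**The majority split.** With pivot $r$, the rule overrules voter 1 in favor of $p$ exactly when she prefers $q$ to $p$, while majorities prefer $p$ to $r$ and $r$ to $q$. There are three cases.

1. She reports $qrp$, and both other voters report $prq$.
2. She reports $qpr$, one other voter reports $prq$, and the third reports $prq$ or ranks $r$ first.
3. She reports $rqp$, one other voter reports $prq$, and the third reports $prq$ or ranks $r$ last.

Their total probability is

$$x_r^2\,\frac{1-w_r}2+2x_r(x_px_p'+x_qx_q')+4P(prq)P(rqp)P(qpr).$$

Exchanging $p$ and $q$ gives the probability of overruling her in favor of $q$. The gain from pivot $r$ is twice the difference of these two probabilities. The difference of the triple products is $\Delta\triangleq x_bx_a'x_c'-x_b'x_ax_c$ for $r=b$, and $-\Delta$ for each of the other two pivots. Using $4x_rx_r'=\mu_r^2-\delta_r^2$, we obtain

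$$G_{\rm maj}=\sum\Big[\delta_r\mu_r-\frac{w_r}2(\mu_r^2+\delta_r^2)+(y-\delta_r)(\mu_r^2-\delta_r^2)\Big]-8\Delta,$$

where $8\Delta=2\delta_b(\mu_a\mu_c+\delta_a\delta_c)-2\mu_b(\mu_a\delta_c+\mu_c\delta_a)$.

As a polynomial in $(\delta_a,\delta_b,\delta_c)$, the quantity $2G_{\rm maj}$ has only linear and cubic terms. Since $\sum\mu_r=1$, they simplify as follows.

- The coefficient of $\delta_b$ is $2\mu_b-\mu_b^2+\mu_a^2+\mu_c^2-4\mu_a\mu_c=1-6\mu_a\mu_c$.
- The coefficient of $\delta_a$ is $2\mu_a-\mu_a^2+\mu_b^2+3\mu_c^2+4\mu_b\mu_c=1+2\mu_c(1-\mu_a)$, and symmetrically for $\delta_c$.
- The cubic part is $-\sum w_r\delta_r^2-2\sum(y-\delta_r)\delta_r^2-4\delta_a\delta_b\delta_c=-y^3+2y\delta_a\delta_c$.

Therefore

$$2G_{\rm maj}\ge y(1-y^2)-6\delta_b\mu_a\mu_c+2\delta_a\mu_c(1-\mu_a)+2\delta_c\mu_a(1-\mu_c).\tag{6}$$

**Combining the splits.** Add Equations (5) and (6), using $2v_r\ge\mu_r(4-3\mu_r)$. Outside $\Phi$, the product $\delta_a\mu_c$ is multiplied by $6-2\mu_a-3\mu_c\ge6\mu_b\ge6\delta_b$, and likewise for $\delta_c\mu_a$. Put $e_r=\mu_r-\delta_r\ge0$ and $e=\sum e_r=1-y$. Since $\mu_a\mu_c-\delta_a\mu_c-\delta_c\mu_a\le e_ae_c$, we get

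$$2G_{\rm maj}+G_{\rm agr}\ge y(1-y^2)+\Phi-6\delta_be_ae_c .$$

Substituting $\mu_r=\delta_r+e_r$ and $1=y+e$ gives

$$y(1-y^2)=2y^2e+ye^2,\qquad\Phi=-e\sum\delta_r^2+(2y-e)\sum\delta_re_r+\tfrac32y\sum e_r^2 .$$

Finally, we have $\sum\delta_r^2\le y^2$, as well as

$$ye^2-e\sum\delta_re_r\ge e\,\delta_b(e_a+e_c)\ge4\delta_be_ae_c\qquad\text{and}\qquad y\sum e_r^2\ge2\delta_be_ae_c .$$

Applying these three bounds and dropping the nonnegative term $2y\sum\delta_re_r$, we conclude that

$$2G_{\rm maj}+G_{\rm agr}\ge y^2e+\tfrac12y\sum e_r^2\ge y^2e+\tfrac16ye^2\ge\tfrac16y(1-y^2).$$

The gain of TIERS on the triple is one third of the left side. □
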